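# Measuring the Leakage of the Gaussian Mechanism from Pairwise Distances: A Lesson From Sinkhorn

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's inequality turns a bound on the mutual information between a private record and a released model into a guarantee against data reconstruction. For the Gaussian mechanism this mutual information has no closed form, and the standard upper and lower bounds from pairwise distances can be a factor of 4 apart. We show that the entropic optimal transport cost *from the prior to itself* is always an upper bound, and that it exceeds the true value by at most 17.2%. This holds for every prior, encoding, dimension and noise level. The transport cost between two records is half the KL divergence between their outputs, and no smaller cost works. As consequences, we obtain two-sided bounds on Arimoto information, and we show that the capacity of any Gaussian constellation is at most its cutoff rate at twice the signal-to-noise ratio.

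## 1 Introduction

Differential privacy (DP) limits how well an adversary can tell two candidate records apart. A data reconstruction adversary has the harder task of choosing among $M$ candidates. Guo, Sablayrolles and Sanjabi (2023) analyzed this task with Fano's inequality, which converts any upper bound on the mutual information $I(X;Y)$ between record and output into a bound on the adversary's advantage.

The guarantee is only as good as the information bound supplied to it. For the Gaussian mechanism, Guo et al. give two analytic bounds and a Monte Carlo estimate. The analytic bounds can be loose, and the estimate is not a deterministic certificate. Yet $I(X;Y)$ is determined by the prior and the pairwise KL divergences, which are the quantities that DP accounting already works with.

In this paper we ask how much leakage must be charged for the divergence between two candidates. Existing pairwise bounds charge all of it. We show that exactly half is needed, provided that candidates are matched to one another in a way that preserves the prior. The best matching is found by Sinkhorn's matrix scaling.

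The resulting bound is never far from the truth. One $M\times M$ scaling problem locates the mutual information to within a factor $4-2\sqrt2<1.172$.

**Contributions.**

1. We define the self-transport cost of a prior and show that it never exceeds the pairwise upper bounds of Kolchinsky and Tracey (2017) and Guo et al. (Section 3).
2. We prove that it bounds $I(X;Y)$ from above, that it is accurate to 17.2%, and that its cost function is the smallest possible (Section 4).
3. We derive bounds on capacity, Arimoto information and reconstruction success (Section 5), and evaluate the main bound in the synthetic setting of Guo et al. (Section 6).

## 2 Background and Motivation

**Data reconstruction.** A private index $X\in\{1,\dots,M\}$ is drawn from a prior $p$, whose entries we take to be positive. Candidate $m$ has an encoding $e_m\in\mathbb R^d$, such as a gradient or a trained parameter vector. The Gaussian mechanism releases
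$$Y=e_X+\sigma Z,\qquad Z\sim\mathcal N(0,I_d).$$
With $\Delta=\max_{m,l}\|e_m-e_l\|$, it satisfies $(\alpha,\epsilon)$-Rényi DP (RDP) for $\epsilon=\alpha\Delta^2/2\sigma^2$. Logarithms are natural, $H$ is entropy and $D$ is KL divergence.

An adversary who recovers $X$ with probability $P$ has advantage $(P-p^*)/(1-p^*)$, where $p^*=\max_mp_m$. If $I(X;Y)\le\mu$, then Fano's inequality gives
$$H(p)-\mu\le H(P,1-P)+(1-P)\log(M-1),\tag{1}$$
which Guo et al. solve numerically for $P$. Other reconstruction bounds proceed through RDP or binary testing curves (Balle et al., 2022; Hayes et al., 2023; Kulynych et al., 2025). Our subject is the input $\mu$ to (1).

**Pairwise-distance bounds.** For $\beta>0$ define
$$(K_\beta)_{ml}=e^{-\beta\|e_m-e_l\|^2},\qquad B(\beta)=-\sum_mp_m\log(K_\beta p)_m .$$
Kolchinsky and Tracey (2017) proved that
$$B(1/8\sigma^2)\le I(X;Y)\le B(1/2\sigma^2).\tag{2}$$
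The Gaussian bound of Guo et al. is the right side of (2) with every distance between distinct candidates replaced by $\Delta$. As $\sigma\to\infty$, each side of (2) is off by a factor of 2.

The intermediate exponent also appears in the literature. Huber et al. (2008) showed that $I(X;Y)\ge B(1/4\sigma^2)-\frac d2\log\frac e2$, and Zeng et al. (2012) used this expression, shifted by a constant, as an approximation. However, $B(1/4\sigma^2)$ is not an upper bound (Theorem 3 below), so it cannot certify privacy.

**Cutoff rate.** The worst-case leakage is the capacity $C(\sigma)=\max_pI(X;Y)$. Let
$$N(\beta)=\max_w\frac1{w^\top K_\beta w},$$
where $w$ ranges over probability vectors. This is the *maximum diversity* of Leinster and Meckes (2016), an effective number of distinguishable candidates.

The classical cutoff rate is $R_0(\sigma)=\log N(1/8\sigma^2)$, and it satisfies $R_0\le C$. At low signal-to-noise ratio, and for large orthogonal signal sets, the gap between the two corresponds to a factor of 2 in noise variance, or 3 dB (Gallager, 1968; Massey, 1974). We know of no earlier proof that this is the largest gap over all constellations.

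## 3 Formalizing Self-Transport

**Decoy records.** A *decoy* is a random index $X'$ that has the same distribution $p$ as $X$ and may depend on $X$. We charge a decoy for the information it reveals and for its distance from the true record. The *self-transport cost* is the price of the cheapest decoy:
$$S_p(\beta)=\min_{X'\sim p}\Big\{I(X;X')+\beta\,\mathbb E\|e_X-e_{X'}\|^2\Big\}.\tag{3}$$
This is entropic optimal transport from $p$ to itself (Cuturi, 2013; Feydy et al., 2019). Its standard dual, verified in Appendix B, is a maximum over probability vectors:
$$S_p(\beta)=\max_w\big\{-\log w^\top K_\beta w-2D(p\|w)\big\}.\tag{4}$$
We abbreviate $S=S_p(1/4\sigma^2)$.

**Interpretation.**

1. *The cost is half a privacy loss.* The KL divergence between the outputs for candidates $m$ and $l$ is $\|e_m-e_l\|^2/2\sigma^2$. The quantity $S$ charges half of it.
2. *The extreme decoys give familiar bounds.* Taking $X'=X$ gives $S\le H(p)$. An independent decoy gives $S\le\operatorname{tr}\operatorname{Cov}(e_X)/2\sigma^2$.
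3. *The marginal constraint separates $S$ from $B$.* Write $I(X;X')=D(\pi\|p\otimes p)$, where $\pi$ is the joint law. Dropping the constraint on the second marginal of $\pi$ turns (3) into $B(\beta)$.

Adding the constraint raises the minimum, and halving the cost lowers it. The net effect is never an increase.

**Proposition 1.** *For every random vector $U\in\mathbb R^d$ jointly distributed with $X$,*
$$S\le I(X;U)+\frac{\mathbb E\|e_X-U\|^2}{2\sigma^2}.$$
*In particular, $S\le B(1/2\sigma^2)$.*

**Relation to prior work.** Liu (2025) used a rate-distortion function with equal marginals to characterize Gaussian widths. Zadik (2026) related it to the Gaussian channel by taking $X'$ to be a posterior sample. That argument, together with the chain rule, gives $S/2\le I(X;Y)\le2S$. Entropic transport from a prior *to a Gaussian*, a different quantity, is compared with rate-distortion and estimation integrals by Liu (2026) and in arXiv:2612.49174.

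Liu, van Handel and Verdú (2020) used reverse hypercontractivity to bound decoding success by mutual information at a lower noise level. One inequality in our Theorem 7, namely $A_\alpha\le J$ for $\alpha>1$, is implicit in their argument. Our proof uses stochastic localization (Eldan, 2013) in its Bayesian form (El Alaoui and Montanari, 2022). Second derivatives of entropic transport like those in our Lemma 6 appear in Lavenant et al. (2024).

## 4 Connecting Mutual Information to Self-Transport

Our main result is the following. All proofs are in the appendices.

**Theorem 2.** *Let $\kappa=(2+\sqrt2)/4>0.853$. For every prior, encoding, dimension and noise level,*
$$\kappa S\le I(X;Y)\le S.$$
*Moreover, $S-I(X;Y)\le\frac d2\log\frac e2$.*

By Proposition 1, the upper bound strengthens the upper bound in (2), and hence the Gaussian bound of Guo et al. Since $S\ge B(1/4\sigma^2)$, the last statement strengthens the lower bound of Huber et al.

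**An exact formula for the gap.** Suppose that the output is revealed gradually, as $Y_t=te_X+W_t$ for $0\le t\le s=1/\sigma^2$, where $W$ is a Brownian motion. Let $p_t$ be the posterior at time $t$, and let $\bar e$ be the encoding centered under $p_t$. Let $T_t$ be the transition matrix of the optimal decoy for $S_{p_t}((s-t)/4)$. We prove that
$$I(X;Y)=\frac12\int_0^s\mathbb E\langle\bar e,\bar e\rangle_{p_t}\,dt,\qquad S-I(X;Y)=\frac12\int_0^s\mathbb E\Big\langle\bar e,\frac{T_t(1-T_t)}{1+T_t}\,\bar e\Big\rangle_{p_t}dt.\tag{5}$$
The first identity is the I-MMSE formula (Duncan, 1970; D. Guo et al., 2005). The second is the new step.

The Gaussian kernel is positive semidefinite, so the spectrum of $T_t$ lies in $[0,1]$. On that interval, $0\le\tau(1-\tau)/(1+\tau)\le3-2\sqrt2$. This gives both multiplicative bounds in Theorem 2.

**Optimality.** The upper bound cannot be improved by choosing any other function of the distance.

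**Theorem 3.** *Let $c:[0,\infty)\to[0,\infty)$ satisfy $c(0)=0$, and write $c_{ml}=c(\|e_m-e_l\|/\sigma)$.*

*(a) The inequality $I(X;Y)\le I(X;X')+\mathbb E\,c_{XX'}$ holds for all priors, encodings and decoys if and only if $c(t)\ge t^2/4$ for all $t$.*

*(b) If $I(X;Y)\le-\sum_mp_m\log\sum_lp_le^{-c_{ml}}$ for all priors and encodings, then $c(t)\ge t^2/2-1$ for all $t$. Thus the constant $1/2$ in (2) cannot be reduced.*

*(c) For one-hot encodings and the uniform prior, $I(X;Y)/S\to1$ as $M\to\infty$, uniformly in $\sigma$.*

*(d) Theorem 2 fails if $\kappa$ is replaced by $0.883$.*

**Computing the bound.** The optimal decoy is a diagonal scaling of the kernel (Sinkhorn, 1964). Algorithm 1 finds it by the usual symmetric iteration (Knight et al., 2014), at a cost of $O(M^2)$ per step. Steps 4 and 5 turn any iterate into an exact coupling, so the output is a valid interval for $I(X;Y)$ however early the iteration stops.

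> **Algorithm 1.** Certified interval for $I(X;Y)$.
>
> 1. **Input:** prior $p$, kernel $K=K_{1/4\sigma^2}$, iteration count $n$.
> 2. Set $w\gets p$. Repeat $n$ times, simultaneously for all $m$: $w_m\gets\sqrt{w_mp_m/(Kw)_m}$.
> 3. Normalize $w$ to sum to one.
> 4. Set $\lambda\gets\min_mp_m/(w_m(Kw)_m)$ and $\pi_{ml}\gets\lambda w_mK_{ml}w_l$.
> 5. For each $m$, add $p_m-\sum_l\pi_{ml}$ to $\pi_{mm}$.
> 6. **Return** $\kappa$ times the objective of (4) at $w$, and the objective of (3) at $\pi$.

Substituting the upper endpoint into (1) gives an advantage bound.

## 5 Leakage and Advantage Bounds

### 5.1 Bound for an Unknown Prior

The adversary's prior is often unknown. Maximizing Theorem 2 over $p$ reduces the worst case to a convex quadratic program.

**Corollary 4.** *For every finite set of encodings,*
$$\kappa\,R_0(\sigma/\sqrt2)\le C(\sigma)\le R_0(\sigma/\sqrt2)=\log N(1/4\sigma^2).$$
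*In the upper bound, $\sqrt2$ cannot be replaced by a smaller constant.*

Together with $R_0(\sigma)\le C(\sigma)$, this shows that capacity and cutoff rate are never more than 3 dB apart.

### 5.2 Bound for Arimoto Information

The generalized Fano analysis of Guo et al. uses Arimoto information. For $\alpha>1$, let $q_m\propto p_m^\alpha$ and let $f_m$ be the density of $Y$ given $X=m$. Then
$$I_\alpha(X;Y)=\frac\alpha{\alpha-1}\log\int\Big(\sum_mq_mf_m^\alpha\Big)^{1/\alpha}.$$
They show that $(\alpha,\epsilon)$-RDP implies $I_\alpha\le\epsilon$. For the Gaussian mechanism, self-transport controls $I_\alpha$ from both sides.

**Theorem 5.** *Let $\alpha>1$, $\beta=\alpha/4\sigma^2$ and $\kappa_\alpha=2\kappa/(1+\sqrt\alpha)$. With suprema over positive probability vectors $r$,*
$$\sup_r\Big\{\kappa_\alpha S_r(\beta)-\frac{D(r\|q)}{\alpha-1}\Big\}\le I_\alpha(X;Y)\le\sup_r\Big\{S_r(\beta)-\frac{D(r\|q)}{\alpha-1}\Big\}.$$
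*Consequently,*
$$\kappa_\alpha\log N(\beta)\le\sup_pI_\alpha(X;Y)\le\log N(\beta),\tag{6}$$
*and every adversary has success probability $P\le\|p\|_\alpha\,N(\beta)^{1-1/\alpha}$. The constant $\kappa_\alpha$ in (6) cannot be raised above $2/(1+\sqrt\alpha)$.*

**Example.** Suppose that only the RDP parameter $\epsilon=\alpha\Delta^2/2\sigma^2$ is known. Every entry of $K_\beta$ is then at least $k=e^{-\epsilon/2}$, so $w^\top K_\beta w\ge k+(1-k)/M$. For every prior and every $\alpha\ge1$, it follows that
$$I_\alpha(X;Y)\le\log\frac M{1+(M-1)e^{-\epsilon/2}}.\tag{7}$$
For $\alpha=1$ and the uniform prior, the Gaussian bound of Guo et al. is this expression with $\epsilon$ in place of $\epsilon/2$. To certify the same advantage, (7) therefore needs half the noise variance.

## 6 Numerical Evaluation

**Setup.** We use the synthetic setting of Guo et al., with $M=10$ one-hot encodings and the uniform prior. Their Gaussian bound coincides here with the upper bound in (2). By symmetry, $w=p$ is optimal in (4), so $S$ equals the right side of (7) at $\alpha=1$. The table evaluates these formulas and solves (1). No simulation is involved.

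| $\sigma$ | RDP bound on $I$ | Interval from (2) | Interval from Theorem 2 | Advantage via (2) | Advantage via Theorem 2 |
|---|---|---|---|---|---|
| 2 | 0.25 | [0.056, 0.222] | [0.095, 0.112] | 0.27 | 0.19 |
| 1 | 1 | [0.222, 0.841] | [0.373, 0.437] | 0.59 | 0.41 |
| 0.5 | 4 | [0.841, 2.150] | [1.285, 1.506] | 0.98 | 0.82 |

**Result.** The new intervals are about six to ten times narrower. Their lower endpoints also show how little any further information accounting could gain within (1).

## 7 Conclusion

The mutual information of the Gaussian mechanism is bounded by the cost of transporting the prior to itself, and that bound is within 17.2% of the truth. The same quantity controls capacity and Arimoto information. We have not determined the best constant in the lower bound, which lies between $0.853$ and $0.883$. Our results cover a single release and, by concatenating rescaled encodings, non-adaptive compositions. We have not treated adaptive ones.

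## References

- Augustin, U. *Noisy Channels*. Habilitation thesis, Erlangen-Nürnberg, 1978.
- Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
- Csiszár, I. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inf. Theory*, 1995.
- Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- Duncan, T. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Feydy, J. et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- Gallager, R. *Information Theory and Reliable Communication*. Wiley, 1968.
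- Guo, C., Sablayrolles, A., and Sanjabi, M. Analyzing privacy leakage in machine learning via multiple hypothesis testing: A lesson from Fano. *ICML*, 2023. arXiv:2210.13662.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Hayes, J., Mahloujifar, S., and Balle, B. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.
- Huber, M., Bailey, T., Durrant-Whyte, H., and Hanebeck, U. On entropy approximation for Gaussian mixture random vectors. *IEEE MFI*, 2008.
- *Integrated minimum mean-square error and entropic optimal transport*. arXiv:2612.49174.
- Knight, P., Ruiz, D., and Uçar, B. A symmetry preserving algorithm for matrix scaling. *SIAM J. Matrix Anal. Appl.*, 2014.
- Kolchinsky, A. and Tracey, B. Estimating mixture entropy with pairwise distances. *Entropy*, 2017.
- Kulynych, B. et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. *NeurIPS*, 2025.
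- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B., and Tamanini, L. The Riemannian geometry of Sinkhorn divergences. Preprint, 2024.
- Leinster, T. and Meckes, M. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- Liu, J. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
- Liu, J. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.
- Liu, J., van Handel, R., and Verdú, S. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020. arXiv:1812.10129.
- Massey, J. Coding and modulation in digital communications. *Int. Zurich Seminar*, 1974.
- Nakiboğlu, B. The Augustin capacity and center. *Probl. Inf. Transm.*, 2019.
- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
- Zadik, I. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
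- Zeng, W., Xiao, C., and Lu, J. A low-complexity design of linear precoding for MIMO channels with finite-alphabet inputs. *IEEE Wireless Commun. Lett.*, 2012.

## A Method Details

### A.1 A Family of Information Measures

We treat self-transport and Arimoto information together. Let $\mathcal P$ be the set of positive probability vectors. For scalar or vector functions on $\{1,\dots,M\}$, write $\langle g,h\rangle_p=\sum_mp_m\,g_m\cdot h_m$. Operators act on vector functions coordinate by coordinate. Put $\bar e_m=e_m-\sum_lp_le_l$, and let $J(p,s)$ denote $I(X;Y)$ at $\sigma^2=1/s$.

Fix $\alpha>0$ with $\alpha\ne1$. For $v\in\mathbb R^M$ and $s\ge0$, define
$$G(z)=\sum_m\exp\Big(v_m+\sqrt{\alpha s}\;e_m\cdot z-\frac s2\|e_m\|^2\Big),\qquad\Psi(v,s)=\alpha\log\mathbb E\,G(Z)^{1/\alpha},$$
$$\Psi^*(p,s)=\sup_v\{p\cdot v-\Psi(v,s)\},\qquad A_\alpha(p,s)=\frac{H(p)+\Psi^*(p,s)}{1-\alpha}.\tag{8}$$
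The quantity $A_\alpha$ is the Augustin information of order $\alpha$ at noise variance $\alpha/s$ (Augustin, 1978; Csiszár, 1995; see Nakiboğlu, 2019, for this variational form). We use only the definition (8).

**Lemma 6.** *The function $A_\alpha$ is smooth on $\mathcal P\times(0,\infty)$ and satisfies $|A_\alpha(p,s)|\le s\Delta^2/2$. For each $(p,s)$ there is a self-adjoint operator $T$ on $L^2(p)$, with spectrum in $[0,1]$, such that*
$$\partial_sA_\alpha=\tfrac12\langle\bar e,(1-T)\bar e\rangle_p,\tag{9}$$
$$\frac{d^2}{d\eta^2}\Big|_{\eta=0}A_\alpha(p+\eta\,pg,s)=-\Big\langle g,\frac T{\alpha+(1-\alpha)T}\,g\Big\rangle_p\tag{10}$$
*for every scalar $g$ with $\sum_mp_mg_m=0$. Here $pg$ is the entrywise product.*

*Proof.* Let $\theta_m(z)$ be the $m$-th summand of $G(z)$ divided by $G(z)$. Let $\nu$ be the law with density proportional to $G^{1/\alpha}$ with respect to the standard Gaussian. Put $r=\mathbb E_\nu\theta$ and $\Gamma=\mathbb E_\nu\theta\theta^\top$. All integrands below grow at most exponentially in $z$, which justifies differentiating under the integral and integrating by parts.

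*Derivatives in $v$.* Direct differentiation gives
$$\nabla_v\Psi=r,\qquad\nabla_v^2\Psi=\big(\operatorname{diag}r-\Gamma\big)+\frac1\alpha\big(\Gamma-rr^\top\big).\tag{11}$$
Both brackets are positive semidefinite and annihilate constants. The first equals $\mathbb E_\nu[\operatorname{diag}\theta-\theta\theta^\top]$, which is positive definite modulo constants because $\theta>0$.

We also have $\Psi(v+a\mathbf 1,s)=\Psi(v,s)+a$. Keeping a single summand of $G$ shows that $\Psi(v,s)\ge\max_mv_m$. Hence, for $p\in\mathcal P$, the supremum defining $\Psi^*$ is attained at a point $v(p,s)$ that is unique modulo constants, and $r=p$ there. The implicit function theorem shows that $v(p,s)$ and $A_\alpha$ are smooth for $s>0$.

*Derivative in $s$.* Let $u(z)=\sum_m\theta_me_m$ and $V(z)=\sum_m\theta_m\|e_m\|^2-\|u\|^2\in[0,\Delta^2]$. Then
$$\operatorname{div}u=\sqrt{\alpha s}\,V,\qquad\nabla_z\log G^{1/\alpha}=\sqrt{s/\alpha}\;u.$$
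Gaussian integration by parts gives $\mathbb E_\nu[u\cdot z]=\mathbb E_\nu[\sqrt{\alpha s}\,V+\sqrt{s/\alpha}\,\|u\|^2]$. Therefore
$$\partial_s\Psi=\frac12\,\mathbb E_\nu\Big[\sqrt{\alpha/s}\;u\cdot z-\sum_m\theta_m\|e_m\|^2\Big]=\frac{\alpha-1}2\,\mathbb E_\nu V.\tag{12}$$
In particular, $|\Psi(v,s)-\Psi(v,0)|\le|\alpha-1|s\Delta^2/2$ for all $v$. Since $\Psi^*(p,0)=-H(p)$, the bound on $|A_\alpha|$ follows.

*The operator.* Evaluate $\Gamma$ at $v(p,s)$ and set $(Tg)_m=\sum_l\Gamma_{ml}g_l/p_m$. The matrix $\Gamma$ is symmetric with row sums $p$, so $T$ is self-adjoint, fixes constants, and preserves centered functions. By Jensen's inequality,
$$0\le\langle g,Tg\rangle_p=\mathbb E_\nu(\theta\cdot g)^2\le\langle g,g\rangle_p.$$
Moreover, $\mathbb E_\nu V=\langle\bar e,(1-T)\bar e\rangle_p$. The envelope identity $\partial_s\Psi^*=-\partial_s\Psi$ and (12) now give (9).

For (10), differentiate $\nabla_v\Psi(v(p+\eta pg,s),s)=p+\eta pg$ at $\eta=0$. Choose the derivative $\dot v$ to be centered. By (11), it solves $(1-T+T/\alpha)\dot v=g$. The second derivative of $\Psi^*$ in this direction is $\langle g,\dot v\rangle_p$, and that of $H$ is $-\langle g,g\rangle_p$. Equation (10) follows from
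$$\frac1{1-\alpha}\Big(\frac\alpha{\alpha+(1-\alpha)\tau}-1\Big)=-\frac\tau{\alpha+(1-\alpha)\tau}.\qquad\square$$

### A.2 The Localization Identity

Let $Y_t=te_X+W_t$ as in Section 4. The posterior given the path up to time $t$ is
$$p_t(m)\propto p_m\exp\big(e_m\cdot Y_t-t\|e_m\|^2/2\big),$$
so it remains in $\mathcal P$. It satisfies the standard filtering equation
$$dp_t(m)=p_t(m)\,\bar e_m\cdot d\widetilde W_t,\tag{13}$$
where $\bar e$ is centered under $p_t$ and $\widetilde W$ is a Brownian motion in the filtration of $Y$ (see El Alaoui and Montanari, 2022).

**Theorem 7.** *Let $T_t$ be the operator of Lemma 6 at $(p_t,s-t)$. Then*
$$A_\alpha(p,s)-J(p,s)=\frac{1-\alpha}2\int_0^s\mathbb E\Big\langle\bar e,\frac{T_t(1-T_t)}{\alpha+(1-\alpha)T_t}\,\bar e\Big\rangle_{p_t}dt.\tag{14}$$
*Consequently, $A_\alpha(p,s)$ lies between $J(p,s)$ and $\frac2{1+\sqrt\alpha}J(p,s)$.*

*Proof.* By Itô's formula and (13), the process $H(p_t)$ has drift $-\frac12\langle\bar e,\bar e\rangle_{p_t}$. The process and its drift are bounded, so its local martingale part is a martingale. Since $Y_s/s$ is the Gaussian mechanism with $\sigma^2=1/s$,
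$$J(p,s)=H(p)-\mathbb EH(p_s)=\frac12\int_0^s\mathbb E\langle\bar e,\bar e\rangle_{p_t}\,dt.\tag{15}$$

Next apply Itô's formula to $A_\alpha(p_t,s-t)$ for $t<s$. By (9), and by (10) applied to each coordinate of $\bar e$, its drift is
$$-\frac12\Big\langle\bar e,\Big(1-T_t+\frac{T_t}{\alpha+(1-\alpha)T_t}\Big)\bar e\Big\rangle_{p_t}.$$
This process and its drift are also bounded, and by Lemma 6 the process tends to zero uniformly as $t\uparrow s$. Take expectations, let $t\uparrow s$, and subtract (15). This gives (14), because
$$-\tau+\frac\tau{\alpha+(1-\alpha)\tau}=\frac{(1-\alpha)\,\tau(1-\tau)}{\alpha+(1-\alpha)\tau}.$$

Finally, for $0<\tau<1$ the Cauchy–Schwarz inequality gives
$$0\le\frac{\tau(1-\tau)}{\alpha+(1-\alpha)\tau}=\Big(\frac\alpha\tau+\frac1{1-\tau}\Big)^{-1}\le\frac1{(1+\sqrt\alpha)^2},$$
and the fraction vanishes at $\tau=0$ and $\tau=1$. Comparing (14) with (15) shows that $A_\alpha-J$ lies between $0$ and $\frac{1-\sqrt\alpha}{1+\sqrt\alpha}J$. $\square$

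## B Proofs

**The dual formula and the case $\alpha=1/2$.** Let $\beta=s/4$ and $K=K_\beta$. For $w\in\mathcal P$, put $\rho^w_{ml}=w_mK_{ml}w_l/w^\top Kw$. If $\pi$ has both marginals equal to $p$, then expanding the logarithms gives
$$D(\pi\|p\otimes p)+\beta\sum_{m,l}\pi_{ml}\|e_m-e_l\|^2=D(\pi\|\rho^w)-\log w^\top Kw-2D(p\|w).\tag{16}$$
Now take $\alpha=1/2$ and $v=\log w$. Expanding $G^2$ and integrating each term gives $\Psi(v,s)=\frac12\log w^\top Kw$ and $\Gamma=\rho^w$. Thus $A_{1/2}(p,s)$ equals the right side of (4).

At the maximizing $w$, the matrix $\Gamma=\rho^w$ has marginals $p$. By (16), it is therefore the optimal coupling. This proves (4), and it shows that
$$A_{1/2}(p,s)=S_p(s/4),\tag{17}$$
with $T$ the transition matrix of the optimal decoy.

**Proof of Proposition 1.** Let $X'$ be a conditionally independent copy of $X$ given $U$. Then $X'$ is a decoy, $I(X;X')\le I(X;U)$, and
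$$\mathbb E\|e_X-e_{X'}\|^2=2\,\mathbb E\|e_X-\mathbb E[e_X\mid U]\|^2\le2\,\mathbb E\|e_X-U\|^2.$$
This proves the first claim.

For the second, given $X=m$, draw $L$ from $Q(l\mid m)\propto p_l\exp(-\|e_m-e_l\|^2/2\sigma^2)$, and set $U=e_L$. Then
$$I(X;U)\le I(X;L)\le\mathbb E\log\frac{Q(L\mid X)}{p_L}=B(1/2\sigma^2)-\frac{\mathbb E\|e_X-U\|^2}{2\sigma^2}.\qquad\square$$

**Proof of Theorem 2.** By (17), Theorem 7 with $\alpha=1/2$ gives (5) and
$$I(X;Y)\le S\le\frac2{1+1/\sqrt2}\,I(X;Y)=\frac{I(X;Y)}\kappa.$$

For the additive bound, rescale so that $\sigma=1$, and let $f_w=\sum_mw_mf_m$. Then $\int f_w^2=(4\pi)^{-d/2}\,w^\top K_{1/4}w$. Writing $h$ for differential entropy, Jensen's inequality and data processing give
$$\log\int f_w^2\ge\int f_p\log\frac{f_w^2}{f_p}=-2D(f_p\|f_w)-h(Y)\ge-2D(p\|w)-h(Y).$$
By (4), $S\le h(Y)-\frac d2\log4\pi=I(X;Y)+\frac d2\log\frac e2$. $\square$

**Proof of Theorem 3.** *(a) and (b).* Sufficiency in (a) follows from Theorem 2. For necessity, take two candidates at distance $t\sigma$, with prior $(1-\delta,\delta)$. Then $I(X;Y)\ge\delta D(f_2\|f_p)$. Lower semicontinuity of KL divergence gives
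$$\liminf_{\delta\to0}I(X;Y)/\delta\ge D(f_2\|f_1)=t^2/2.$$
With an independent decoy, the right side in (a) is $2\delta(1-\delta)c(t)$, so $c(t)\ge t^2/4$. The right side in (b) is $\delta\,(c(t)+1-e^{-c(t)})+o(\delta)$, so $c(t)\ge t^2/2-1$.

*(c).* Let $s=1/\sigma^2$. The two extreme decoys give $S\le\min\{\log M,s/2\}$. Fix $\eta>0$ and put $s_1=2(1+\eta)\log M$.

The maximum of $M-1$ standard normals is at most $\sqrt{2\log M}$ with probability tending to one. Hence, at $s_1$, the largest coordinate of $Y$ identifies $X$ with probability tending to one. Fano's inequality then gives $J(p,s_1)\ge(1-o(1))\log M$.

The integrand in (15) is the minimum mean squared error, which is nonincreasing in $t$. So $J$ is concave and nondecreasing in $s$, and
$$J(p,s)\ge\min\{1,s/s_1\}\,J(p,s_1)\ge\frac{1-o(1)}{1+\eta}\,S$$
uniformly in $s$. Now let $\eta\to0$.

*(d).* Take $d=1$ and $\sigma^2=1/2$. Let $X$ be the cell of a finite partition of $\mathbb R$ that contains a standard normal $\xi$, and let $e_X=\mathbb E[\xi\mid X]$. Choose the partition so that $\operatorname{Var}e_X\ge1-\eta$. Since $\operatorname{Var}e_X\le1$, we have $I(X;Y)\le\frac12\log3<0.5494$.

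Given any decoy $X'$, draw $\xi$ and $\xi'$ conditionally independently from the normal law restricted to cells $X$ and $X'$. Each is standard normal, and $\rho:=\mathbb E\xi\xi'=\mathbb Ee_Xe_{X'}$. Data processing and the Gaussian maximum entropy bound give
$$I(X;X')\ge I(\xi;\xi')\ge-\tfrac12\log(1-\rho^2).$$
The distance term in (3) equals $\operatorname{Var}e_X-\rho$. Therefore
$$S\ge\min_\rho\big\{-\tfrac12\log(1-\rho^2)+1-\rho\big\}-\eta>0.6225-\eta,$$
where the minimum is attained at $\rho=(\sqrt5-1)/2$. For small $\eta$, this gives $I(X;Y)/S<0.883$. $\square$

**Proof of Corollary 4.** Apply (4) on the support of $p$. It gives
$$-\log p^\top K_\beta p\le S_p(\beta)\le\log N(\beta),$$
so $\sup_pS_p(\beta)=\log N(\beta)$. Now maximize Theorem 2 over $p$.

For sharpness, take two candidates and let $\sigma\to\infty$. Then $R_0(\sigma)\sim\Delta^2/16\sigma^2$, while (15) with the uniform prior gives $C(\sigma)\ge(1-o(1))\Delta^2/8\sigma^2$. $\square$

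**Proof of Theorem 5.** Set $s=\alpha/\sigma^2$, and let $L_m=\exp(e_m\cdot Z/\sigma-\|e_m\|^2/2\sigma^2)$ be the likelihood ratio of candidate $m$ against pure noise. At $v=\log q$ we have $G=\sum_mq_mL_m^\alpha$, so $I_\alpha(X;Y)=\Psi(\log q,s)/(\alpha-1)$.

For every $r\in\mathcal P$ we have $\Psi(v,s)\ge r\cdot v-\Psi^*(r,s)$, with equality at $r=\nabla_v\Psi$. By (8), this says
$$I_\alpha(X;Y)=\max_{r\in\mathcal P}\Big\{A_\alpha(r,s)-\frac{D(r\|q)}{\alpha-1}\Big\}.$$
Theorems 7 and 2 give
$$\kappa_\alpha S_r(\beta)\le\frac2{1+\sqrt\alpha}J(r,s)\le A_\alpha(r,s)\le J(r,s)\le S_r(\beta),$$
which proves the first claim.

The upper bound in (6) follows by dropping the divergence term. For the lower bound, take $r=q$ and note that $q$ ranges over $\mathcal P$ as $p$ does. The success bound follows from
$$P\le\int\max_mp_mf_m\le\int\Big(\sum_mp_m^\alpha f_m^\alpha\Big)^{1/\alpha}=\|p\|_\alpha\,e^{(1-1/\alpha)I_\alpha(X;Y)}.$$

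For the last claim, take one-hot encodings with $s=2\log M$. The uniform vector $w$ gives $\log N(\beta)\ge\log M-\log2$. Put $b=\sqrt\alpha$. Monotonicity of $\ell_p$ norms and Jensen's inequality give, for every $q$,
$$\mathbb E\Big(\sum_mq_mL_m^\alpha\Big)^{1/\alpha}\le\Big(\sum_mq_m^{b/\alpha}\,\mathbb EL_m^b\Big)^{1/b}\le M^{1/b-1/\alpha}\,e^{(b-1)/2\sigma^2}=M^{2(\sqrt\alpha-1)/\alpha}.$$
Hence $\sup_pI_\alpha(X;Y)\le\frac2{1+\sqrt\alpha}\log M$. Letting $M\to\infty$ completes the proof. $\square$
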